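# EXACT EDGE EXPANSION AND GROUP-CONSTRAINED TENSIONS IN MINOR-CLOSED CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is apex if deleting at most one vertex makes it planar. We show that edge expansion and uniform sparsest cut, with nonnegative rational capacities, can be computed exactly in polynomial time on graphs that exclude a fixed apex minor. For edge expansion with capacities given in binary, this is the exact boundary: unless FPT = W[1], no other minor-closed class admits a polynomial algorithm. Under the same assumption, neither problem is polynomial on unweighted graphs with two apex vertices. The algorithm optimizes over nonnegative integer tensions with a prescribed label in a finite abelian group. We prove unconditionally that, on a minor-closed class, the hulls of these tensions have extended formulations polynomial in graph size and group order if and only if the class omits an apex graph.

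## 1. Introduction

Bhardwaj [1] proved that nonnegative integer circulations under a finite-group constraint have an extended formulation polynomial in graph size and group order. The group may therefore grow with the graph. We ask when the same holds for tensions, the dual objects. For tensions, a cyclic group of order $n$ can count the vertices on one side of a cut, which ties the question to exact computation of the Cheeger constant. We answer it for every minor-closed class.

Let $G=(V,E)$ have capacities $c\in\mathbb Q_{\ge0}^E$ and positive integer vertex weights $w$ of total $W$. Define

$$h(G)=\min_S\frac{c(\delta(S))}{\min\{w(S),W-w(S)\}},\qquad \sigma(G)=\min_S\frac{c(\delta(S))}{w(S)\,(W-w(S))},$$

where $\emptyset\ne S\subsetneq V$. For unit vertex weights, these are the *edge expansion* and the *uniform sparsest cut* value. A graph is *$k$-apex* if deleting at most $k$ vertices makes it planar, and *apex* if it is 1-apex.

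**Theorem 1.** *Fix an apex graph $X$. On $X$-minor-free graphs, cuts attaining $h$ and $\sigma$ can be found in time polynomial in $W$ and the input length.*

Exact polynomial algorithms were known for planar graphs [16], bounded genus [17], and bounded treewidth [2]. Each of these classes excludes an apex minor. Theorem 1 does not extend to all proper minor-closed classes.

**Theorem 2.** *Assume* FPT ≠ W[1].

1. *No polynomial algorithm computes $h$ on apex graphs with unit vertex weights and integer capacities given in binary.*
2. *No polynomial algorithm computes $h$, or $\sigma$, on simple 2-apex graphs with unit vertex weights and unit capacities.*

The main step toward Theorem 1 concerns a directed multigraph $G=(V,E)$ with $m$ arcs. A *tension* is a vector $\nabla x$, where $(\nabla x)_{(u,v)}=x_v-x_u$. Give the arcs labels $\gamma_e$ in an abelian group $\Gamma$ of order $q$. For $g\in\Gamma$, put

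$$S_g=\Big\{y\in\mathbb Z^E_{\ge0}: y\text{ is a tension},\ \sum_e y_e\gamma_e=g\Big\},\qquad Q_g=\operatorname{conv}S_g.$$

Let $\operatorname{xc}(Q)$ be the least number of inequalities in an extended formulation of $Q$.

**Theorem 3.** *For every apex graph $X$ there is a constant $\mu$ such that, whenever $G$ is $X$-minor-free,*

$$\operatorname{xc}(Q_g)=O\big(q^2(m^\mu+\log q)\big).$$

*The formulation can be constructed, and a rational linear function minimized over $S_g$, in time polynomial in $q$ and the input length.*

The hulls $Q_g$ also arise in integer programming. An integer matrix of full column rank is *strictly $\Delta$-modular* if its maximal minors lie in $\{0,\pm\Delta\}$. Our results combine into the following classification.

**Theorem 4.** *For a minor-closed class $\mathcal G$ of graphs, the following are equivalent.*

- (a) *Some apex graph is not in $\mathcal G$.*
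- (b) *On graphs in $\mathcal G$, $\operatorname{xc}(Q_g)$ is bounded by a polynomial in $q$ and $m$.*
- (c) *On graphs in $\mathcal G$, $\operatorname{xc}(Q_g)\le f(q)\,m^{O(1)}$ for some function $f$.*
- (d) *For strictly $\Delta$-modular $A\in\mathbb Z^{m\times n}$ whose row matroid is the cycle matroid of a graph in $\mathcal G$, and integer $b\in\operatorname{col}(A)$, the integer hull of $\{x:Ax\le b\}$ has extension complexity polynomial in $\Delta$ and $m$.*

*If* FPT ≠ W[1]*, they are also equivalent to each of the following.*

- (e) *On graphs in $\mathcal G$, linear optimization over $S_g$ takes time polynomial in $q$ and the input length.*
- (f) *On graphs in $\mathcal G$, edge expansion with capacities given in binary is computable in polynomial time.*

Table 1 summarizes the cut problems, including the cases that we leave open.

| Problem (unit vertex weights) | Fixed apex minor excluded | Apex graphs | 2-apex graphs |
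|---|---|---|---|
| $h$, capacities in binary | polynomial | hard | hard |
| $h$, unit capacities | polynomial | open | hard |
| $\sigma$, either kind of capacities | polynomial | open | hard |

Table 1. "Hard" means not polynomial unless FPT = W[1].

The closest algorithmic predecessors are Park and Phillips [16] and Patel [17]. They search for closed walks in the dual graph while recording the enclosed weight and, on surfaces, the homology class. Our reduction from cuts to tensions restates their idea without a dual graph. The new difficulty is that vortices and clique-sums leave no dual graph in which to walk. We instead assemble each minimal cut from pieces that fall into polynomially many classes modulo tensions. Dynamic programming over the curves that a solution draws between vortices also appears in Fiorini, Joret, Weltge, and Yuditsky [8].

Every proper minor-closed class admits a constant-factor approximation for uniform sparsest cut [10], whereas a recent preprint [14] proves constant-factor approximation NP-hard in general graphs. We know of no earlier superpolynomial lower bound for the exact problems, with unit vertex weights, on a proper minor-closed class. Our reduction starts from Marx's grid tiling problem [12] and uses Picard's correspondence between closures and cuts [18].

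On the polyhedral side, Paat, Walsh, and Xu [15] and Bhardwaj [1] treat cographic row matroids, which cover tensions in planar graphs. Formulations that record homology on surfaces appear in [4]. For unrestricted graphs, $Q_g$ has exponential extension complexity already for $q=2$ [3]. Congruency-constrained cut algorithms for general graphs, such as [13], keep the modulus fixed.

**1.1. Notation and organization.** Minors, connectivity, and membership in $\mathcal G$ refer to the underlying simple graph. We write $\chi^S$ for the indicator vector of $S$, and $y|_F$ for the vector that agrees with $y$ on $F$ and vanishes elsewhere. Group operations are assumed to take time polynomial in $q$.

Section 2 derives Theorems 1 and 3 from a structural proposition, which Section 3 proves. Section 4 contains the lower bounds. Section 5 completes Theorem 4, and Section 6 discusses what remains open.

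## 2. Catalogues of partial cuts

**2.1. Definition.** Let $\mathcal H$ be the quotient of $\mathbb Q^E$ by the space of tensions, and let $[y]$ be the class of $y$. A class is represented by its signed sums around the fundamental cycles of a spanning forest.

A *bond vector* is a vector $y=\nabla\chi^S$, where $S$ lies in one component of $G$ and splits it into two nonempty connected parts. Given such a $y$ and a finite set $\mathcal C\subseteq\mathcal H$ containing $0$, call $F\subseteq\delta(S)$ *assembled* if $[y|_F]\in\mathcal C$ and one of the following holds:

- $|F|\le1$;
- $F$ is the disjoint union of two nonempty assembled sets.

The set $\mathcal C$ is a *catalogue* if $\delta(S)$ is assembled for every bond vector.

**Example 5.** In a connected plane graph, a bond is a cycle of the dual. The class of a subpath of that cycle depends only on its first and last faces. Hence one class for each ordered pair of faces forms a catalogue.

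**Proposition 6.** *For each fixed apex graph $X$, a catalogue of an $X$-minor-free graph can be computed in polynomial time.*

**2.2. From a catalogue to a formulation.**

*Proof of Theorem 3.* Discard isolated vertices and compute a catalogue $\mathcal C$. For $\xi\in\mathcal C$, $\alpha\in\Gamma$, and $2\le\ell\le m$, define

$$Y_1(\xi,\alpha)=\{\mathbf e_e:[\mathbf e_e]=\xi,\ \gamma_e=\alpha\},$$

$$Y_\ell(\xi,\alpha)=\bigcup\big(Y_i(\xi',\alpha')+Y_{\ell-i}(\xi-\xi',\alpha-\alpha')\big).$$

The union ranges over $1\le i<\ell$, $\alpha'\in\Gamma$, and $\xi'\in\mathcal C$ with $\xi-\xi'\in\mathcal C$. By induction, every member of $Y_\ell(\xi,\alpha)$ is a nonnegative integer vector of class $\xi$ and label $\alpha$. Thus $Y_\ell(0,\alpha)\subseteq S_\alpha$. Since $\mathcal C$ is a catalogue, every nonnegative bond vector of label $\alpha$ lies in some $Y_\ell(0,\alpha)$.

Let $\widehat Y_0(\alpha)=\bigcup_\ell Y_\ell(0,\alpha)$, with the zero vector added when $\alpha=0$. Put

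$$\widehat Y_{i+1}(\alpha)=\bigcup_{\alpha'\in\Gamma}\big(\widehat Y_i(\alpha')+\widehat Y_i(\alpha-\alpha')\big).$$

Let $C$ be the cone of nonnegative real tensions. We claim that

$$Q_g=\operatorname{conv}\widehat Y_{\lceil\log_2q\rceil}(g)+C.\tag{1}$$

The cone $C$ is generated by integer vectors, and their multiples by $q$ have label zero. So $Q_g+C=Q_g$, and the right side of (1) lies in $Q_g$.

Conversely, the level sets of an integer potential write any $y\in S_g$ as a sum of directed cuts, and hence of nonnegative bond vectors. Any $q$ of these contain a nonempty subcollection of label zero. As in [15], move such subcollections into $C$ until fewer than $q$ bonds remain. This proves (1).

The recurrences form an acyclic computation by unions and Minkowski sums, starting from single points. Its convex hull has a formulation of size linear in the computation; see [11] and [1, Lemma 18]. That size is $O(q^2m^2|\mathcal C|^2+q^2\log q)$, and $C$ needs $m$ more inequalities.

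To optimize, evaluate the recurrences with minimum in place of union. If $S_g\ne\emptyset$, the result is optimal unless the objective is negative somewhere on $C$, in which case the problem is unbounded. Linear programming detects this case. $\square$

**2.3. From tensions to sparsest cuts.**

*Proof of Theorem 1.* We may assume that $G$ is connected. Enlarge $X$ to an apex graph of minimum degree at least three, so that subdividing edges cannot create an $X$ minor. For $k\in\mathbb Z/W\mathbb Z$, let

$$\tau(k)=\min\Big\{\sum_{uv\in E}c_{uv}|x_u-x_v|:x\in\mathbb Z^V,\ \sum_vw(v)x_v\equiv k\pmod W\Big\}.$$

Replace each edge $uv$ by a new vertex and two arcs entering it from $u$ and $v$, both of cost $c_{uv}$. Given $x_u$ and $x_v$, the cheapest nonnegative tension on these arcs costs $c_{uv}|x_u-x_v|$. The residue of $\sum_{v\in V}w(v)x_v$ is unchanged when an integer constant is added to $x$. It is therefore a homomorphism on integer tensions, and can be expressed by labels on a spanning tree. Theorem 3 now computes every $\tau(k)$, with a minimizer when one exists.

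Let $\psi(k)$ be $\min\{k,W-k\}$ or $k(W-k)$, for $0\le k\le W$. Both functions are concave, symmetric, and zero at $0$. Hence they are subadditive modulo $W$: use concavity when $k+k'\le W$, and symmetry otherwise. We claim that

$$\min_S\frac{c(\delta(S))}{\psi(w(S))}=\min_{0<k<W}\frac{\tau(k)}{\psi(k)}.$$

Taking $x=\chi^S$ proves "$\ge$". For the converse, take a minimizer $x$ for $\tau(k)$ with least entry $0$. Its level sets $S_i=\{v:x_v\ge i\}$, for $1\le i\le\max x$, satisfy

$$\sum_ic(\delta(S_i))=\tau(k),\qquad \sum_i\psi(w(S_i))\ge\psi(k).$$

One of them has ratio at most $\tau(k)/\psi(k)$. Fewer than $|V|$ of them are distinct, so we can find it. $\square$

## 3. Constructing a catalogue

In this section, *bounded* means bounded by a function of $X$. The union of catalogues for the components is a catalogue, so we assume that $G$ is connected.

**3.1. The structure theorem.** We use Dvořák and Thomas [6, Theorem 12 and the remark following it], stated here for an apex graph and with clique-sums expressed as a tree decomposition.

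**Theorem 7** ([6]). *For every apex graph $X$ there is a constant $\kappa$ with the following property. Given an $X$-minor-free graph $G$, one can find in polynomial time a tree decomposition and a simple graph $P$, called a piece, on each bag. The piece contains the edges of $G$ within the bag, and its intersection with each adjacent bag is a clique of $P$. Moreover, one finds a set $A$ of at most $\kappa$ vertices such that $P-A$ is the union of a graph $P_0$ and at most $\kappa$ disjoint graphs, called vortices, satisfying the following.*

- (S1) *$P_0$ is empty or embedded in a surface of Euler genus at most $\kappa$. Each triangle of $P_0$ bounds a disc face.*
- (S2) *Each vortex meets $P_0$ exactly in its boundary vertices $b_1,\dots,b_l$. They lie in this order on the boundary of a closed disc that is otherwise disjoint from $P_0$, and these discs are pairwise disjoint. The vortex has a path decomposition $B_1,\dots,B_l$ with $b_j\in B_j$ and $|B_j|\le\kappa$.*
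- (S3) *Every neighbor of $A$ lies in $A$ or in a vortex.*

We discard empty bags and empty vortices. A path of $G$ that leaves a bag returns through the same clique. Hence every connected vertex set of $G$ meets each piece in a connected or empty set. In particular, pieces are connected.

Fix a piece $P$. All its subgraphs have bounded average degree. We can therefore order its vertices, with $A$ last, so that each has a bounded number of later neighbors. Direct its edges forward. For a nonempty clique $K$, let $\operatorname{star}(K)$ be the set of edges from its first vertex to its other vertices. Cliques have bounded size, and each vertex is first in a bounded number of them.

**3.2. Cells.** We enlarge $P$ to a multigraph $P'$ whose cycle space has convenient generators. For each vortex, add new *rim edges* $b_jb_{j+1}$, drawn along its disc. Let $P_0'$ be $P_0$ with the rim edges. Also add a new *spoke* $s_{j,v}$ from $b_j$ to every $v\in(B_j\cup A)\setminus\{b_j\}$. Let $s_{j,b_j}$ denote the empty walk.

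Call an edge of $P$ *hidden* if it lies neither in $P_0$ nor inside $A$. By (S2) and (S3), each hidden edge $e$ has both ends in $B_{j(e)}\cup A$ for some position $j(e)$ of some vortex. The following closed walks are *cells*:

- (C1) the facial walks traced by the embedding in each component of $P_0'$;
- (C2) for each hidden edge $e=uv$, the walk formed by $e$, $s_{j(e),u}$, and $s_{j(e),v}$;
- (C3) for each $v\in(B_j\cap B_{j+1})\cup A$, the walk formed by the rim edge $b_jb_{j+1}$, $s_{j,v}$, and $s_{j+1,v}$.

We identify a cell $Z$ with its signed edge-count vector, so $|Z_e|\le2$.

**Lemma 8.** *Each edge of $P'$ lies on a bounded number of cells. The span of the cells has bounded codimension in the space of rational circulations of $P'$.*

*Proof.* The first claim holds because the sets $B_j\cup A$ have bounded size.

For the second, take any circulation. Cells (C2) remove its flow from the hidden edges. Within one vortex, the positions $j$ with $v\in B_j\cup A$ are consecutive, so cells (C3) move all flow on spokes to $v$ to a single position. For a boundary vertex choose its own position, where the spoke is empty. A vortex vertex outside $P_0$ now has only one edge that could carry flow, so that edge carries none.

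What remains is supported on $P_0'$ and on at most $2\kappa^2$ fixed edges incident with $A$. By Euler's formula, the facial walks span a subspace of codimension at most $\kappa$ in the circulations of $P_0'$. $\square$

Add a bounded number of cycles, called *extra cells*, so that the cells span all circulations.

**3.3. The graph of a cut.** For $S\subseteq V(P)$, define a graph $I_S$. Its nodes are the nonempty cliques of $P$, the edges of $P'$ cut by $S$, and the cells. A cut edge $e$ is adjacent to the cells that traverse it and to the cliques $K$ with $e\in\operatorname{star}(K)$. All nodes other than cells have bounded degree.

**Lemma 9.** *If $S$ and $V(P)\setminus S$ are each connected or empty in $P$, then $I_S$ has bounded treewidth.*

*Proof.* Call a clique *far* if it avoids $A$ and the vortices. All edges at its vertices belong to $P_0$. Suppose that a far clique has four vertices. Its triangles bound faces, so each of its vertices has degree three. Then $P=K_4$ and the claim is trivial. We may thus assume that far cliques have at most three vertices. The face bounded by a far triangle contains no vortex disc, so it is also a face of $P_0'$.

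*A host graph.* Call a vertex of $P_0$ *near* if it is a boundary vertex or is adjacent to one in $P_0$. Start with the graph whose nodes are the vertices, edges, and facial walks of $P_0'$, with each edge joined to its ends and its facial walks. Consider the subgraph of $P_0'$ formed by the vertices that are not near and the uncut edges between them. Contract the nodes of each component of this subgraph to a single node. Call the result $J$. It has bounded Euler genus.

If a contracted component has no edge to a near vertex, then all edges of $P$ leaving it are cut. By connectivity, it equals $S$ or $V(P)\setminus S$. There are at most two such components. Every other contracted node is within distance two of a near vertex in $J$.

Each near vertex is within distance two of a boundary vertex. The boundary vertices of one vortex are within distance four of each other, because its rim edges lie on a common facial walk. Every remaining node is within distance two of a near vertex or a contracted node. Hence $J$ is covered by at most $\kappa+2$ balls of radius ten, and its components have bounded diameter. Graphs of bounded genus and bounded diameter have bounded treewidth [7], so $J$ does too.

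*Placing $I_S$ in the host.* Delete from $I_S$ the extra cells and the edges and cliques inside $A$. This removes a bounded number of nodes. Ignore isolated nodes. Assign a connected subgraph of $J$ to each remaining node as follows.

- A facial walk, or a cut edge of $P_0'$, receives its own node.
- A hidden edge $e$ and its cell (C2) receive $b_{j(e)}$. A spoke $s_{j,v}$ receives $b_j$.
- A cell (C3) receives the node of its rim edge.
- A far clique receives the node of its edge or of its triangular face.
- Any other clique has a first vertex $v\notin A$. If $v$ lies in a vortex, the clique receives the rim path through the $b_j$ with $v\in B_j$. This path contains $v$ when $v\in V(P_0)$. Otherwise $v$ is near by (S3), and the clique receives $v$.

Adjacent nodes receive intersecting or adjacent subgraphs. For cells and far cliques this is immediate. For another clique with first vertex $v$, a star edge $e$ either lies in $P_0$ and is incident with $v$, or is hidden and has $v\in B_{j(e)}$.

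Each node of $J$ is used a bounded number of times. The remaining graph is therefore a minor of the graph obtained from $J$ by replacing nodes with cliques of bounded size and edges with complete bipartite graphs. That graph has bounded treewidth. $\square$

**3.4. Assembling a bond.**

*Proof of Proposition 6.* Root the decomposition tree, and assign each arc of $G$ to one tree node whose bag contains its ends.

*Branches.* Fix a tree node $t$ with piece $P$. A *branch* at $t$ is either a single arc assigned to $t$, or the set of arcs assigned to one component of the tree minus $t$. Its *attachment* is, respectively, the set of ends of the arc or the intersection of the two adjacent bags. Each attachment is a nonempty clique of $P$.

Let $R$ be a branch with attachment $K$. Arcs in $R$ meet arcs outside $R$ only in $K$. If $x$ vanishes on $K$, then $(\nabla x)|_R$ is a tension of $G$: keep $x$ on the ends of the arcs in $R$, and set it to zero elsewhere. Thus $[(\nabla x)|_R]$ is a linear function of $x|_K$, and it vanishes on constants.

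Let $R_K$ be the union of the branches with attachment $K$. We can compute classes $\phi_{K,e}\in\mathcal H$ such that

$$\Phi_K(x):=[(\nabla x)|_{R_K}]=\sum_{e\in\operatorname{star}(K)}(\nabla x)_e\,\phi_{K,e}.$$

Put $\phi_e=\sum_K\phi_{K,e}$, with $\phi_e=0$ on rim edges and spokes. The sets $R_K$ partition $E$, so

$$\sum_{e\in E(P')}(\nabla x)_e\,\phi_e=\sum_K\Phi_K(x)=[\nabla x]=0$$

for all $x$. Hence $\phi$ is an $\mathcal H$-valued circulation of $P'$. Since the cells span all circulations, Gaussian elimination finds classes $\eta_Z$ with

$$\phi_e=\sum_Z Z_e\,\eta_Z\qquad(e\in E(P')).\tag{2}$$

*The catalogue.* List the branches of each attachment in a fixed order. Put the branch $R^\uparrow$ toward the root, if there is one, last in its list. The *generators* at $t$ are:

- the classes $\phi_{K,e}$ and $\eta_Z$;
- the classes $[(\nabla x)|_R]$, where $x|_K\in\{0,1\}^K$ and $R$ is one branch, or the union of an initial segment, in the list of $K$.

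Let $\mathcal C_t$ consist of all sums of at most $\theta+2$ integer multiples of generators, with multipliers at most $2|E(P')|+2$ in absolute value. The bounded number $\theta$ is chosen below. Then $\mathcal C=\bigcup_t\mathcal C_t$ can be computed in polynomial time.

*Partial sums.* Fix a bond vector $\nabla\chi^S$, and form $I_S$ for the trace of $S$ on $P$. Lemma 9 applies to it. Let $y=\nabla\chi^S$ on $P'$. Define an $\mathcal H$-valued flow in $I_S$ by sending $y_e\phi_{K,e}$ from $K$ to $e$, and $y_eZ_e\eta_Z$ from $e$ to $Z$. It is conserved at edge nodes by (2), and at cells because $\sum_eZ_ey_e=0$. The net outflow at $K$ is $\Phi_K(\chi^S)$.

Let $D$ be a set of nodes of $I_S$ with at most $\operatorname{tw}(I_S)+1$ outside neighbors. The sum $\sum_{K\in D}\Phi_K(\chi^S)$ is the net flow from $D$ to these neighbors. A neighboring cell $Z$ receives $j\eta_Z$ for an integer $j$ with $|j|\le2|E(P')|$. Every other neighbor has bounded degree. The sum therefore consists of at most $\theta$ permitted multiples of generators, for a bounded $\theta$.

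*Induction.* We show, from the leaves up, that the arcs of $\delta(S)$ assigned to the subtree of $t$ form an assembled set. By induction, every branch at $t$ other than $R^\uparrow$ meets $\delta(S)$ in an assembled set.

Take a nice tree decomposition of $I_S$ of minimum width with empty root bag. Its sets of forgotten nodes build $V(I_S)$ from empty sets by disjoint unions and additions of single nodes. Each such set $D$ has at most $\operatorname{tw}(I_S)+1$ outside neighbors. Put

$$F(D)=\Big(\delta(S)\cap\bigcup_{K\in D}R_K\Big)\setminus R^\uparrow.$$

The class of the bond vector restricted to $F(D)$ differs from $\sum_{K\in D}\Phi_K(\chi^S)$ by at most one generator, so it lies in $\mathcal C_t$.

A disjoint union of two sets $D$ gives a disjoint union of the sets $F(D)$. When a clique $K$ is added, add its branches other than $R^\uparrow$ one at a time, in order. The intermediate classes need only one more generator. Thus every $F(D)$ is assembled. Taking $D=V(I_S)$ completes the induction, and the root gives the proposition. $\square$

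## 4. Lower bounds

**4.1. A planar closure problem.** An instance of *grid tiling* gives a set of tiles $T_v\subseteq[n]^2$ for each vertex $v$ of the $k\times k$ grid, where $k\ge2$. A *tiling* picks one tile at each vertex so that first coordinates agree along rows and second coordinates agree along columns. Deciding whether a tiling exists is W[1]-hard with parameter $k$ [12], [5, Theorem 14.28].

Give each grid edge a variable that specifies a tile at each end, and identify its domain with $[N]$, where $N=n^4$. List the edges at $v$ clockwise as $e_0,\dots,e_{d-1}$, where $2\le d\le4$. For $p<d-1$, let $R_{v,p}\subseteq[N]^2$ contain the pairs of values for $e_p,e_{p+1}$ that use permitted tiles, satisfy the agreement condition on both edges, and give $v$ the same tile. Tilings correspond to assignments satisfying all these relations. We may assume that no relation is empty.

We build a digraph $H$. Put $L=10N$. For each grid vertex $v$, take a *pyramid* whose vertices are the intervals $[i,j]$ with $1\le i\le j\le L$. It has arcs from $[i,j]$ to $[i-1,j]$ and $[i,j+1]$, where these exist. Its *top* is $[1,L]$.

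For a value $\alpha$ of a grid edge, let $\alpha^v=\alpha$ at one end $v$ and $\alpha^v=N+1-\alpha$ at the other. Add the following *classes* of vertices, whose members we call *selectors*.

- Each grid edge has a class with one selector for each value $\alpha$. At each end $v$, where the edge is $e_p$, this selector has an arc to the singleton interval at $3pN+\alpha^v$.
- Each relation $R_{v,p}$ has a class with one selector for each of its pairs $(\alpha,\alpha')$. This selector has one arc, to the interval $[(3p+2)N+1-\alpha'^{\,v},\ (3p+3)N+1-\alpha^v]$ in the pyramid of $v$.

There are $r=O(k^2)$ classes and $\nu=O(k^2N^2)$ vertices.

The digraph $H$ is planar. Placing $[i,j]$ at $(i+j,j-i)$ draws a pyramid with its singletons in order on the outer face. Draw it in a disc around $v$, with the singletons in clockwise order. The reversal of values at one end lets the selectors of a grid edge run in parallel. The other selectors have degree one.

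A set $S\subseteq V(H)$ is *closed* if no arc leaves it. A *transversal* is a closed set with exactly one selector from each class. Every vertex reaches a top, and every transversal contains all tops.

**Lemma 10.** *There are integer vertex costs $a_0$, of absolute value $O(N^2)$, such that $a_0(S)\ge0$ for every transversal $S$. Equality holds exactly when the selectors in $S$ describe a tiling and $S$ is the set of vertices reachable from them.*

*Proof.* In one pyramid, the selectors of $S$ point to disjoint intervals $[i_1,j_1],\dots,[i_{2d-1},j_{2d-1}]$, listed from left to right. Edge selectors and relation selectors alternate. A pyramid vertex is reachable exactly when it contains one of these intervals, and those that it contains are consecutive. The number of reachable vertices is therefore

$$\sum_{t=1}^{2d-1}i_t(L+1-j_t)-\sum_{t=1}^{2d-2}i_t(L+1-j_{t+1}).\tag{3}$$

The only terms involving two selectors are the products $i_tj_{t+1}$. Put $\pi_{2p+1}=(6p+3)N+1$ and $\pi_{2p+2}=(6p+5)N+1$. By construction, $i_t+j_{t+1}=\pi_t$ exactly when the $t$th and $(t+1)$st selectors give their common variable the same value. Twice (3) equals

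$$\sum_t(i_t+j_{t+1}-\pi_t)^2$$

plus integer terms that each depend on a single selector.

Give every pyramid vertex cost $2$, and choose the selector costs to cancel these terms. Then $a_0(S)$ is the sum of the squares over all pyramids, plus twice the number of vertices of $S$ not reachable from its selectors. $\square$

**4.2. Extension complexity.** A group constraint can enforce the choice of one selector per class.

**Proposition 11.** *For each $k\ge2$, there is a group of order $2^{O(k^2)}$ for which there are labeled connected apex digraphs, with arbitrarily many arcs $m$, and a target $g$ with $\operatorname{xc}(Q_g)\ge m^{k/14}$.*

*Proof.* Add to $H$ a vertex $z$ with arcs to all other vertices, and normalize potentials by $x_z=0$. Let $\Gamma=(\mathbb Z/2\mathbb Z)^r$. Label the arc from $z$ to a selector by the unit vector of its class, and label all other arcs zero. Let $g$ be the all-ones vector.

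On $S_g$, the sum of $x$ over each class is at least one, and so is $x$ at each top. Consider the face of $Q_g$ where all these inequalities are tight. On it $0\le x\le1$, and its points in $S_g$ are exactly the indicators of transversals. By Lemma 10, the equation $a_0^\top x=0$ defines a subface whose vertices correspond to tilings.

Now identify $[n]$ with $\{0,1\}^\ell$. Permit all tiles off the diagonal, and only tiles with equal coordinates on it. A tiling is then a choice of $u_1,\dots,u_k\in\{0,1\}^\ell$, with tile $(u_i,u_j)$ at position $(i,j)$. Every product of two of these $k\ell$ bits is a linear function of the selectors. So the subface projects onto the correlation polytope on $k\ell$ variables, whose extension complexity is at least $1.5^{k\ell}$ [9]. Since $m=O(k^22^{8\ell})$ and $\log_21.5>8/14$, the claim follows for large $\ell$. $\square$

**4.3. Enforcing the choices with one budget.** Edge expansion provides only one inequality, on the weight of a side. We compensate with costs on separated scales.

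Fix one top $\rho$. Order the classes and tops as $O_0=\{\rho\},O_1,\dots,O_s$ so that:

- every class comes after some top that its selectors reach;
- every top other than $\rho$ comes after some class whose selectors reach it.

A search of the connected incidence graph of classes and tops gives such an order. Give the selectors of the $j$th class in this order weight $\omega=2^{r-j}$, and give all other vertices weight zero. Every transversal has weight $\beta=2^r-1$.

Let $T\ge2$ be an integer, and put $D=1+\sum_v|a_0(v)|$. For $i\ge1$, let $\varepsilon_i=1$ if $O_i$ is a top and $\varepsilon_i=-1$ if it is a class. Obtain costs $a$ from $a_0$ by adding $\varepsilon_iDT^{s-i}$ to each vertex of $O_i$, and subtracting $\sum_{i\ge1}\varepsilon_iDT^{s-i}$ from $\rho$. Then $a(S)=a_0(S)$ on transversals.

**Lemma 12.** *Let $S$ be nonempty and closed, but not a transversal. Suppose that $|S\cap O_i|<T$ for all $i$. If $\rho\notin S$ or $\omega(S)\le\beta$, then $a(S)\ge1$.*

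*Proof.* Put $n_i=|S\cap O_i|$. Then

$$a(S)=a_0(S)+D\sum_{i\ge1}\varepsilon_i(n_i-n_0)T^{s-i},$$

and $|n_i-n_0|\le T-1$. It suffices to show that the sum has a nonzero term and that the first one is positive. The sum is then at least $1$, so $a(S)\ge a_0(S)+D\ge1$.

Suppose that $\rho\notin S$. The set $S$ contains a top, so some $n_i$ is positive. The first such $O_i$ is a top, because every class reaches an earlier top. Its term is positive.

Suppose that $\rho\in S$, and take the first $i$ with $n_i\ne1$. Then $O_i$ is not a top, since a selector from an earlier class would force it into $S$. So it is the $j$th class for some $j$. If $n_i\ge2$, then

$$\omega(S)\ge 2^{r-1}+\dots+2^{r-j+1}+2\cdot2^{r-j}=2^r>\beta.$$

Hence $n_i=0$, and the term is again positive. $\square$

We next remove the directions. Put $U=1+\sum_v|a(v)|$ and $a'(v)=a(v)+U(\deg^+v-\deg^-v)$, so that $|a'(v)|<\nu U$. For $S\subseteq V(H)$, define

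$$f(S)=U|\delta_H(S)|+a'(S)=a(S)+2U\cdot\#\{\text{arcs leaving }S\}.\tag{4}$$

Thus $f(S)>-U$ always, $f(S)=a(S)$ for closed $S$, and $f(S)\ge1$ for all other $S$.

**4.4. The reductions.** Both reductions run in time bounded by a function of $k$ times a fixed polynomial in $n$. A polynomial algorithm for the target problem would therefore make grid tiling fixed-parameter tractable.

*Proof of Theorem 2(1).* Take $T=\nu+1$, so that the size hypothesis of Lemma 12 always holds. Put $w(v)=(\nu+1)\omega(v)+1$, let $W_0$ be the total of these weights, and then increase $w(\rho)$ by $W_0$. Set

$$B=W_0+(\nu+1)\beta+\nu.$$

For sets containing $\rho$, the conditions $w(S)\le B$ and $\omega(S)\le\beta$ are equivalent. Add a vertex $z$ of weight $2B-2W_0$, so that $W=2B$.

Let $\lambda=\nu U$. Give the edges of $H$ capacity $U$, and join $z$ to each $v$ with capacity $a'(v)+\lambda w(v)>0$. For nonempty $S\subseteq V(H)$,

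$$c(\delta(S))-\lambda\min\{w(S),W-w(S)\}=f(S)+2\lambda\max\{0,w(S)-B\}.$$

The right side is nonpositive exactly when $w(S)\le B$ and $f(S)\le0$. By (4) and Lemma 12, this happens exactly when $S$ is a transversal with $a_0(S)\le0$. By Lemma 10, $h\le\lambda$ if and only if a tiling exists.

Finally, replace each weight $w(v)$ by $w(v)-1$ leaves at $v$, attached with capacity $\lambda W$. Any cut containing a leaf edge has ratio greater than $\lambda$. The resulting graph is apex and has $2^{O(k^2)}n^{O(1)}$ vertices of unit weight. Its capacities have polynomially many bits. $\square$

*Proof of Theorem 2(2).* Take $T=2^r$. A set with $\omega(S)=\beta$ is nonempty and has fewer than $T$ selectors. By (4) and Lemmas 10 and 12,

$$\min\{f(S):\omega(S)=\beta\}\le0\quad\Longleftrightarrow\quad\text{a tiling exists}.\tag{5}$$

*A weighted instance.* For now, allow zero vertex weights and ignore cuts with zero denominator. Use the weights $\omega$ on $H$, and let $W_0\ge\beta$ be their total. Add vertices $z^+$ and $z^-$ of weights $2W_0-\beta$ and $W_0+\beta$, so that $W=4W_0$. Give the edges of $H$ capacity $U$. For an integer $\lambda$ chosen below, put

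$$c(z^+v)=\lambda\omega(v)+\nu U,\qquad c(z^-v)=\lambda\omega(v)+\nu U+a'(v).$$

For $S\subseteq V(H)$, the cut defined by $S\cup\{z^+\}$ has capacity $\lambda W_0+\nu^2U+f(S)$. It bisects the weight exactly when $\omega(S)=\beta$. Up to terms independent of $\lambda$, its ratio is then $\lambda/2$ for $h$ and $\lambda/(4W_0)$ for $\sigma$.

Every other cut separating $z^+$ from $z^-$ has a smaller integer denominator. A cut that does not separate them has ratio at least $2\lambda$ for $h$ and $\lambda/(2W_0)$ for $\sigma$. Choose $\lambda$ to be a sufficiently large polynomial in $\nu$, $U$, and $W_0$. Then each of $h$ and $\sigma$ is attained by a minimizer in (5), and determines its value. All numbers are at most $2^{O(k^4)}n^{O(1)}$.

*Removing the weights.* Let $b$ be the sum of the number of vertices, the total capacity, and $W$. Replace each edge $e$ by $c_e$ paths of length two. Attach $Mw(v)$ leaves to each original vertex $v$, where $M\ge b$. The new graph $G^*$ is simple, connected, and 2-apex. Let $j=1$ for $h$ and $j=2$ for $\sigma$, and write $\mathrm{opt}$ and $\mathrm{opt}^*$ for the old and new optima.

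Every old cut extends to a new cut of the same capacity, so $M^j\mathrm{opt}^*\le\mathrm{opt}\le b$. Since $G^*$ has at most $2Mb$ vertices, an optimal new cut has between $1$ and $4b^3$ edges. Its trace on the old vertices has capacity at most that number of edges. It separates at most $4b^3$ leaves from their neighbors, so the size of each side differs from $M$ times the weight of its trace by at most $5b^3$.

Hence its denominator, divided by $M^j$, differs from that of the trace by $b^{O(1)}/M$. If $M$ is a sufficiently large polynomial in $b$, the trace must have nonzero denominator, and

$$0\le\mathrm{opt}-M^j\mathrm{opt}^*\le b^{O(1)}/M.$$

Since $\mathrm{opt}$ is a fraction with denominator at most $b^2$, it is determined by $\mathrm{opt}^*$. $\square$

## 5. Strictly modular graphic integer hulls

The slack-space reduction of [15] and [1, Section 7] carries over from circulations to tensions.

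**Lemma 13.** *Each integer hull in Theorem 4(d), with row matroid $M(G)$, is affinely isomorphic to a hull $Q_g$ on an orientation of $G$ with $q=\Delta$. Conversely, each nonempty $Q_g$ on a connected digraph $G$ with at least two vertices is affinely isomorphic to such an integer hull with row matroid $M(G)$ and $\Delta\le q$.*

*Proof.* Choose a nonsingular maximal square submatrix $A_B$ of $A$. The matrix $AA_B^{-1}$ contains an identity matrix and has maximal minors in $\{0,\pm1\}$, so it is totally unimodular. By uniqueness of totally unimodular signings, $\operatorname{col}(A)$ is the tension space of an orientation of $G$. As $b\in\operatorname{col}(A)$, the injective map $x\mapsto b-Ax$ sends the integer solutions of $Ax\le b$ onto the nonnegative integer tensions $y$ with $y_B\equiv b_B$ modulo $A_B\mathbb Z^n$. This is a constraint in a group of order $\Delta$.

Conversely, let the columns of $A$ be a basis of the lattice of integer tensions of label zero. This lattice has some index $\Delta\le q$ among all integer tensions. So $A$ is a transposed reduced incidence matrix multiplied by a square matrix of determinant $\pm\Delta$. It is therefore strictly $\Delta$-modular with row matroid $M(G)$. Take any $b\in S_g$ and use the same map. $\square$

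*Proof of Theorem 4.* Statement (a) implies (b), (c), and (e) by Theorem 3, then (d) by Lemma 13, and (f) by Theorem 1.

If (a) fails, then $\mathcal G$ contains every apex graph. Proposition 11 refutes (b) and (c), and with Lemma 13 it refutes (d). If FPT ≠ W[1], then Theorem 2(1) refutes (f). Subdivisions of apex graphs are apex, so the reduction in Section 2.3 shows that (e) fails as well. $\square$

## 6. Concluding remarks

Excluding an apex minor is exactly what allows the dependence on the group order to be separated from the dependence on the graph. In that case, partial cuts can be drawn from polynomially many classes, and the group label is one more coordinate of the dynamic program. With an unrestricted apex vertex, the exponent of the graph size in the extension complexity must grow with the group.

The classification is not complete for $\sigma$ or for unit capacities. With one apex vertex, our reduction must rule out every small set avoiding $\rho$, and it does so with capacities of magnitude $n^{\Theta(k^2)}$. Can edge expansion be computed in polynomial time on unweighted apex graphs? Can uniform sparsest cut be computed in polynomial time on apex graphs?

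Our hard instances have size exponential in $k^2$ or more, so the reductions do not prove NP-hardness. They leave room for a quasi-polynomial exact algorithm on every proper minor-closed class. Finally, the exponent in Theorem 1 depends on $X$, and we do not know whether that is necessary.
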